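# ALGEBRAIC SOLUTIONS IN QUADRATICALLY CONSTRAINED MINIMUM CROSS-ENTROPY ANALYSIS

Claude

*Autonomous unpublished manuscript*

With rational data and linear constraints, the minimum cross-entropy distribution has algebraic coordinates. In this paper, we ask how often this remains true for $r$ convex quadratic constraints on $n$ states. We fix the prior and the quadratic and linear coefficients, assuming that they are algebraic and lie in a certain open set whose complement has measure zero. The constant terms range over all real vectors that satisfy Slater's condition. If $n\ge r+3$, only finitely many of the resulting optimal distributions are algebraic. If $n\le r+2$, the algebraic ones are dense among them. For one positive definite constraint, the genericity assumption can be replaced by an explicit condition on the center of the ellipsoid.

*Key words:* Minimum cross-entropy, quadratic constraints, dual-to-primal conversion, transcendence, unlikely intersections.

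## 1. Introduction

Let $p$ be a positive prior distribution on $n$ states. The minimum cross-entropy strategy selects the feasible distribution $q$ that minimizes $\sum_i q_i\log(q_i/p_i)$. Call a vector "algebraic" if all its coordinates are algebraic numbers. When the data are rational and the constraints are linear, the logarithms can be removed from the optimality conditions, and the solution is algebraic. This fact underlies the algebraic study of entropy optimization [17]. Algebraic degrees are likewise used to measure the difficulty of quadratically constrained polynomial programs [16].

Zhang and Brockett [19] admitted convex quadratic constraints by passing to a limit of linearly constrained problems. Fang and Rajasekera [10] derived a concave dual and a formula that converts dual solutions into primal ones. Their formula has the same exponential shape as in the linear case, but its exponents depend on the solution. It is therefore natural to ask how many of the distributions it produces are algebraic. We have not found this question in the literature.

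Transcendental optimizers are known in likelihood estimation [1, 11]. Here a transcendence theorem, that of Baker, gives only the first step. It attaches to each algebraic solution a rational subspace $L$, and places the solution on both a translated subtorus and a determinantal variety determined by $L$. There are infinitely many choices of $L$. Intersections of a *fixed* variety with varying subtori are treated in [7, 8, 12], but our variety moves with the subtorus. The closest results we know are those of Amoroso, Sombra and Zannier [3], who allow a moving variety and one-dimensional subtori, and those of [6, 15] on subgroups tangent to a curve. We need subtori of every dimension up to $r$, and moving varieties of higher dimension.

In this paper, we show that, for generic algebraic data and under Slater's condition, the answer changes from "dense" to "finite" exactly at $n=r+3$. In Section 2, we formulate the problem and apply Baker's theorem. In Section 3, we bound the degenerate intersections that generic quadratic constraints can have. The "finiteness theorem" (Theorem 6) is proved in Section 4. Section 5 contains the "density theorem" (Theorem 7) and the explicit result for one ellipsoid. Computational consequences are discussed in Section 6.

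## 2. The problem and its algebraic solutions

Let $n\ge2$ and $r\ge1$, and let $\Delta$ be the set of positive probability vectors. The "data" are $p\in\Delta$ and $\theta=(H_k,b_k)_{k=1}^r$, where the $H_k$ are symmetric $n\times n$ matrices and the $b_k$ are $n$-vectors. The constants $c_k$ are not counted among the data. For positive semidefinite $H_k$, we study:

**Program P**

$$\text{Min}\quad g(q)=\sum_{i=1}^n q_i\log(q_i/p_i)\tag{1}$$

$$\text{s.t.}\quad q\ge0,\quad \mathbf 1^tq=1,\quad g_k(q)=\tfrac12q^tH_kq+b_k^tq+c_k\le0,\quad k=1,\dots,r.\tag{2}$$

For $\lambda\ge0$, the function $g+\sum\lambda_kg_k$ has a unique minimizer $q(\lambda)$ on the simplex. It is the unique solution in $\Delta$ of

$$\log(q/p)+\sum_{k=1}^r\lambda_k(H_kq+b_k)\in\mathbb R\mathbf 1.\tag{3}$$

This is the conversion formula (42) of [10], combined with equation (26) there. Let $S_+=\{q(\lambda):\lambda\ge0\}$.

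The set $S_+$ consists exactly of the optimal solutions of Program P as $c$ ranges over the vectors satisfying Slater's condition. One inclusion is the Kuhn–Tucker theorem. For the other, Carathéodory's theorem lets us choose $\lambda$ in (3) so that the gradients with $\lambda_k>0$ are independent modulo $\mathbf 1$. We then choose $c$ to make those constraints active and the others slack.

We use the following notation. Put $N=n-1$ and

$$A=\{q\in\mathbb C^n:\mathbf 1^tq=1\},\qquad V=\{\omega\in\mathbb C^n:\mathbf 1^t\omega=0\},\qquad V^*=\mathbb C^n/\mathbb C\mathbf 1.$$

Both $A$ and the torus $T=(\mathbb C^*)^n/\mathbb C^*$ are open subsets of $\mathbb P^N$. The coordinates $a_i-a_n$ and $x_i/x_n$ identify $V^*$ with $\mathbb C^N$ and $T$ with $(\mathbb C^*)^N$. A subspace $M\subset V^*$ is "rational" if it is spanned by integer vectors. In that case $T_M=\exp M$ is a subtorus. Define

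$$f_k(q)=H_kq+(\mathbf 1^tq)b_k\in V^*,\qquad W(q)=\operatorname{span}_k f_k(q).$$

For $q\in\Delta$, let $v(q)\in V^*$ be the class of $\log(q/p)$, and let $L(q)$ be the smallest rational subspace containing $v(q)$. Finally, put

$$S=\{q\in\Delta:\ v(q)\in W(q)\}.$$

This set contains $S_+$, and it is defined for indefinite $H_k$ as well.

**Theorem 1.** *If the data and $q\in S$ are algebraic, then $L(q)\subset W(q)$.*

**Proof.** The coordinates of $q/p\in T$ are positive, so they generate a free abelian group. Let $\xi_1,\dots,\xi_s$ be a basis. Then $v(q)=\sum_j(\log\xi_j)a_j$ with integer vectors $a_j$.

Baker's theorem [5, Theorem 2.1] states that logarithms of algebraic numbers which are linearly independent over $\mathbb Q$ are linearly independent over $\overline{\mathbb Q}$. The space $W(q)^\perp\subset V$ has a basis of algebraic vectors $\omega$, and each satisfies $\sum_j(\omega^ta_j)\log\xi_j=0$. Hence $\omega^ta_j=0$ for all $j$, and every $a_j$ lies in $W(q)$. □

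Notice also that $q\in pT_{L(q)}$, and that $L(q)=0$ only if $q=p$.

## 3. Generic quadratic constraints

In this section we assume $r=N-2$. Let $\Theta$ be the vector space of all complex $\theta$. For any complex subspace $L\subset V^*$, define the closed algebraic set

$$X_L=X_L(\theta)=\{q\in\mathbb P^N:\ \dim(L+W(q))\le N-2\}.\tag{4}$$

It grows when $L$ shrinks. By Theorem 1, for algebraic data every algebraic $q\in S$ lies in $X_{L(q)}\cap pT_{L(q)}$. Our first estimate says that $X_L$ rarely has a large intersection with a given set.

**Theorem 2.** *Let $y\ge1$ and $\delta\ge0$. Let $Z\subset A$ be a closed algebraic set with $\dim Z\le y+\delta$, and let $\dim L=s\in\{\delta,\delta+1\}$. Then the constructible set $\{\theta:\dim(X_L(\theta)\cap Z)\ge y\}$ has codimension at least*

$$\delta y+(s-\delta)(N-\delta).\tag{5}$$

**Proof.** Let $F\subset\mathbb C$ be a countable algebraically closed field over which $Z$ and $L$ are defined. Fix $\theta$ in the set. It suffices to show that $\dim\Theta-\operatorname{trdeg}_FF(\theta)$ is at least (5).

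Take an irreducible $Y\subset X_L\cap Z$ of dimension $y$, a component $Z'$ of $Z$ containing it, and a coordinate projection $\pi:A\to\mathbb C^y$ that is dominant on $Y$. There is a nonempty Zariski open set $O\subset\pi(Y)$ over which the fibers of $Z'$ have dimension at most $\delta$. Put $Y_0=Y\cap\pi^{-1}(O\cap F^y)$. Each point of $Y_0$ has transcendence degree at most $\delta$ over $F$. Moreover, $Y_0$ is unbounded and is not contained in finitely many affine subspaces of dimension less than $y$.

For $q\in Y_0$, the space $K(q)=(L+W(q))^\perp\subset V$ has dimension at least 2. Write $q\cdot\omega=q\omega^t+\omega q^t$, and define

$$\Omega=\sum_{q\in Y_0}K(q),\qquad \Sigma=\sum_{q\in Y_0}q\cdot K(q),\qquad w=\dim\Omega,\qquad J=\dim\Sigma.$$

*Claim 1: $J\ge w+1$.* The map $\sigma\mapsto\sigma\mathbf 1$ sends $q\cdot\omega$ to $\omega$, so it maps $\Sigma$ onto $\Omega$. If it were injective, there would be a constant $C$ with $|q||\omega|\le|q\cdot\omega|\le C|\omega|$ for all $q\in Y_0$ and $\omega\in K(q)$. Then $Y_0$ would be bounded.

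*Claim 2: There are $q_1,\dots,q_m\in Y_0$ with $m\le J-y$ and $\Sigma=\sum_iq_i\cdot K(q_i)$.* Choose $q_1,\dots,q_y$ successively, together with two-dimensional subspaces $K_i\subset K(q_i)$. We require $q_j$ to avoid

$$\operatorname{span}(q_1,\dots,q_{j-1})\qquad\text{and}\qquad K_i+\operatorname{span}(q_{i+1},\dots,q_{j-1})\quad(i<j).$$

This is possible because these spaces have dimension at most $y$, and so meet $A$ in dimension less than $y$.

Put $U_i=\operatorname{span}(q_{i+1},\dots,q_y)$. Then $q_i\notin U_i$ and $K_i\cap U_i=0$. The projection to $\operatorname{Sym}^2(\mathbb C^n/U_i)$ is therefore injective on $q_i\cdot K_i$, and it kills $q_j\cdot K_j$ for $j>i$. Hence these $y$ points contribute at least $2y$ dimensions to $\Sigma$. At most $J-2y$ further points are needed, which proves the claim.

Now put $L'=\Omega^\perp\supset L$ and $s'=\dim L'=N-w$. For $\theta'\in\Theta$, let $G_i(\theta'):\mathbb C^r\to V^*/L'$ send $\kappa$ to $\sum_k\kappa_k(H'_kq_i+b'_k)$. The annihilator of the image of $G_i(\theta)$ is $\Omega\cap W(q_i)^\perp=K(q_i)$. Thus its rank $\rho_i$ is at most $w-2$, and its kernel $\Lambda_i$ has dimension at least $r-w+2=s'$.

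The algebraic set

$$\mathcal E=\{\theta':\operatorname{rank}G_i(\theta')\le\rho_i,\ i=1,\dots,m\}$$

contains $\theta$. It is defined over $F'=F(L',q_1,\dots,q_m)$. Since $L'/L$ is a point of a Grassmannian of dimension $(s'-s)w$, Claim 2 gives

$$\operatorname{trdeg}_FF'\le(s'-s)w+\delta(J-y).\tag{6}$$

A tangent vector $(\dot H_k,\dot b_k)$ to $\mathcal E$ at $\theta$ satisfies

$$\sum_k\kappa_k\,\omega^t(\dot H_kq_i+\dot b_k)=0\qquad\text{for }\kappa\in\Lambda_i,\ \omega\in K(q_i).$$

The rank of these equations is at least the dimension of the span of the tensors $\kappa\otimes(q_i\cdot\omega)$. A general linear map $\mathbb C^r\to\mathbb C^{s'}$ is surjective on every $\Lambda_i$, so it carries this span onto $\mathbb C^{s'}\otimes\Sigma$. Hence $\operatorname{trdeg}_{F'}F'(\theta)\le\dim\Theta-s'J$. Combining this with (6), we obtain

$$\dim\Theta-\operatorname{trdeg}_FF(\theta)\ge(s'-\delta)(J-w)+(s-\delta)w+\delta y.$$

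If $s=\delta$, the right side is at least $\delta y$. If $s=\delta+1$, Claim 1 shows that it is at least $s'-\delta+w+\delta y=N-\delta+\delta y$. □

Next we reduce infinitely many directions to finitely many. For a complex subspace $U\subset V^*$, say that $x\in X\cap T$ is "isolated in $X$ along $U$" if $0$ is an isolated point of $\{a\in U:xe^a\in X\}$. We use two known results.

- Ax's theorem [4]: if $u_1,\dots,u_e$, with $e\ge1$, are $\mathbb Q$-linearly independent power series in one variable without constant term, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(u_i,e^{u_i}:i\le e)\ge e+1$.
- The uniform theorem on atypical intersections [13, Theorem 4.6] (see also [8]): for each degree bound there is a finite list of proper subtori with the following property. If $X'\subset T$ is irreducible and obeys the bound, then every component of $X'\cap xT_P$ of dimension greater than $\dim X'+\dim P-N$ lies in a coset of a listed subtorus.

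The following consequence is of a standard kind.

**Theorem 3.** *For each $D$ there is a finite set $\mathcal M$ of rational subspaces with the following property. If $X\subset T$ is defined by polynomials of degree at most $D$ and $x\in X$ is not isolated along $U$, then for some $M\in\mathcal M$*

$$\dim_x(X\cap xT_M)>\dim M-\dim(M\cap U).\tag{7}$$

**Proof.** We use induction on $N$, the case $N=0$ being vacuous. If $\dim_xX>N-\dim U$, take $M=V^*$.

Otherwise, choose an irreducible analytic curve germ $\Gamma\subset U$ at $0$ with $xe^\Gamma\subset X$. Let $Y$ be the Zariski closure of $xe^\Gamma$, and let $P$ be the smallest rational subspace containing $\Gamma$. Ax's theorem gives $\dim Y+\dim U>\dim P$. For a component $X'$ of $X$ containing $Y$, it follows that $\dim Y>\dim X'+\dim P-N$.

Hence $Y\subset xT_{M'}$, where $M'$ belongs to a finite list of proper rational subspaces. Apply the induction hypothesis in $T_{M'}$ to $x^{-1}X\cap T_{M'}$ and $U\cap M'$. □

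The sets $X_L(\theta)$ are defined by minors of degree bounded in terms of $n$. We fix one list $\mathcal M$ that serves for all of them.

Solutions may approach the boundary of the simplex, so we must also allow limits of cosets. For $M\in\mathcal M$, write $\mu=\dim M$. The closures of the cosets of $T_M$ form one $T$-orbit in the Chow variety of $\mathbb P^N$. The closure $B_M$ of this orbit is projective, and $\dim B_M\le N-\mu$. For $t\in B_M$, let $Z_t$ be the intersection of $A$ with the support of the cycle $t$. The $Z_t$ form a closed algebraic family with $\dim Z_t\le\mu$.

**Theorem 4.** *There is an open set $\mathcal U$ of real data, whose complement has measure zero, such that every $(p,\theta)\in\mathcal U$ has the following properties.*

(a) *For all $M\in\mathcal M$, $t\in B_M$ and complex subspaces $L$,*

$$\dim(X_L\cap Z_t)\le\mu-\dim(L\cap M).\tag{8}$$

(b) *For only finitely many $q\in\Delta$ do there exist $M\in\mathcal M$, $t\in B_M$ and $L\ni v(q)$ with*

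$$q\in X_L\cap Z_t,\qquad\dim(X_L\cap Z_t)\ge\max\{1,\ \mu-\dim(L\cap M)\}.\tag{9}$$

**Proof.** Since $X_L\subset X_{L\cap M}$, in (a) we may assume that $L\subset M$ and $s=\dim L\ge1$. Apply Theorem 2 with $\delta=s-1$ and $y=\mu-s+1$. For a fixed pair $(t,L)$, inequality (8) fails in codimension at least $\delta y+N-\delta$. The pairs $(t,L)$ have dimension at most

$$N-\mu+s(\mu-s)=\delta y+N-2\delta-1,$$

which is smaller. Hence (a) holds on a nonempty Zariski open set $\Theta_0\subset\Theta$.

Let $\mathcal B$ be the constructible set of all $(\theta,q,v)\in\Theta_0\times A\times V^*$ for which (9) holds with some $M$, $t$ and $L\ni v$. We show that

$$\dim\mathcal B\le\dim\Theta+N.\tag{10}$$

Fix $M$ and $\delta=\dim(L\cap M)$, and put $y=\mu-\delta$. We may replace $L$ by $(L\cap M)+\mathbb Cv$, since this enlarges $X_L$ and leaves $L\cap M$ unchanged. By (8) and (9), $\dim(X_L\cap Z_t)=y\ge1$.

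Now choose $t$, $L\cap M$, $v$, $\theta$ and $q$ in this order. Using Theorem 2 for $\theta$, the dimensions of the choices are bounded as follows.

| | $t$ | $L\cap M$ | $v$ | $\theta$ | $q$ |
|---|---|---|---|---|---|
| $v\in M$ | $N-\mu$ | $\delta y$ | $\delta$ | $\dim\Theta-\delta y$ | $y$ |
| $v\notin M$ | $N-\mu$ | $\delta y$ | $N$ | $\dim\Theta-\delta y-N+\delta$ | $y$ |

Each row sums to $\dim\Theta+N$, which proves (10).

The real points of $\mathcal B$ with $q\in\Delta$ form a semialgebraic set of dimension at most $\dim\Theta+N$. Map $(\theta,q,v)$ to $(p,\theta)$, where $p\in\Delta$ is proportional to $qe^{-v}$. The target has dimension $\dim\Theta+N$, and the map is definable in the real exponential field, which is o-minimal [18]. By the dimension theory of definable sets [9, Chapter 4], the data with an infinite fiber form a set whose closure has smaller dimension, and hence measure zero. Removing this closure from $\Delta\times\Theta_0(\mathbb R)$ gives $\mathcal U$. □

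## 4. Finiteness theorem

We first prove an arithmetic statement for a general family of varieties. Step 1 adapts Habegger's proof of bounded height [12], by treating the subspace as an additional variable. Steps 2 and 3 follow the method of Bombieri, Masser and Zannier [7]. For $s=1$, an effective result of the same kind is [3, Theorem 2.3]. We need two more known theorems.

- Siu's criterion [14, Theorem 2.2.15]: if $D_1,D_0$ are nef $\mathbb Q$-divisors on a projective variety of dimension $d$ and $D_1^d>d\,D_1^{d-1}D_0$, then $D_1-D_0$ is big.
- The Amoroso–David bound [2]: if $\xi_1,\dots,\xi_s$ are multiplicatively independent elements of a number field of degree $D$, then $\prod h(\xi_i)\ge C(s,\varepsilon)^{-1}D^{-1-\varepsilon}$ for every $\varepsilon>0$. Here $h$ is the absolute logarithmic Weil height.

**Theorem 5.** *Let $1\le s<N$. Let $\mathcal X\subset T\times\operatorname{Gr}(s,V^*)$ be a closed algebraic set defined over a number field $F$, with fibers $\mathcal X_L$. Let $p\in\Delta$ be algebraic. There is no infinite sequence of distinct algebraic $q_j\in\Delta$ such that*

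(i) *the spaces $L_j=L(q_j)$ have dimension $s$ and converge to some $L_0$, and $q_j\in\mathcal X_{L_j}$;*

(ii) *$q_j$ is isolated in $\mathcal X_{L_j}$ along $L_0$;*

(iii) *$q_j$ is isolated in $\mathcal X_{L_j}$ along every rational subspace of dimension $s+1$ that contains $L_j$.*

**Proof.** Suppose that there is such a sequence. Enlarge $F$ to contain the coordinates of $p$, translate $\mathcal X$ by $p^{-1}$, and work with $x_j=q_j/p\in T_{L_j}$. For rational $L$, let $|L|$ be the covolume of $L\cap\mathbb Z^N$. For an integer matrix $E$, write $x\mapsto x^E$ for the associated monomial map.

Let $h(x)$ be the sum of the heights of the coordinates of $x$. It is half the weighted sum, over all places $\nu$, of the $\ell_1$-norms of the vectors $\log|x|_\nu$. If $x\in T_L$, these vectors lie in $L$. Consequently,

$$h(x^E)\le\|E|_L\|\,h(x),\tag{11}$$

where the norm is the $\ell_1$ operator norm on the real points of $L$. Below, $C$ denotes positive constants independent of $j$ and of the integer $R$ introduced in Step 1.

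*Step 1: Along a subsequence,*

$$h(x_j)\le C(1+\log|L_j|).\tag{12}$$

Take a standard affine chart $\tau$ of the Grassmannian around $L_0$. Shift its $m$ coordinates by integers so that none vanishes at $L_0$. For large $j$, the point $z_j=(x_j,\tau(L_j))$ lies in $(\mathbb C^*)^{N+m}$, and $h(\tau(L_j))\le C(1+\log|L_j|)$.

Pass to a subsequence whose Zariski closure $Z$ is irreducible and such that each proper closed subset of $Z$ contains only finitely many terms. Then $Z$ is defined over $\overline{\mathbb Q}$, and $d=\dim Z\ge1$.

Near a smooth point $z_j$ of $Z$, consider the map $Z\to\mathbb C^{N+m}/(L_0\times0)$ given by a branch of the logarithm. By (ii), $z_j$ is isolated in its fiber. The map therefore has rank $d$ at some nearby point. As a limit of rational subspaces, $L_0$ is defined over $\mathbb R$. Hence there is a real $d\times(N+m)$ matrix $\Phi$, vanishing on $L_0\times0$, such that $\Phi\circ\log$ is biholomorphic near that point.

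For a large integer $R$, choose an integer matrix $E$ whose entries are within 1 of those of $R\Phi$. Since $E/R\to\Phi$, the image of a fixed neighborhood under $(E/R)\circ\log$ contains a fixed ball. The image under $E\circ\log$ thus contains a ball of radius $R/C$. Counting translates by $2\pi i\mathbb Z^d$ in this ball, we find an open set of points with at least $R^d/C$ preimages under $z\mapsto z^E$. So this map $Z\to(\mathbb C^*)^d$ has degree at least $R^d/C$.

On the closure of its graph in $\mathbb P^{N+m}\times\mathbb P^d$, let $D_0$ and $D_1$ be the pullbacks of the two hyperplane classes. They are nef. The degree bound and Bézout's theorem give

$$D_1^d\ge R^d/C,\qquad D_1^{d-1}D_0\le CR^{d-1}.$$

By Siu's criterion, $D_1-\alpha RD_0$ is big for some rational $\alpha>0$ independent of $R$. The height attached to a big divisor is bounded below outside a proper closed set. Therefore, for all large $j$,

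$$h(z_j^E)\ge(R/C)\,h(x_j)-C_R,\tag{13}$$

with $C_R$ independent of $j$.

On the other hand, the restriction of $E$ to $L_0\times0$ has norm at most $C$. Since $L_j\to L_0$, the same holds for $L_j\times0$ once $j$ is large in terms of $R$. By (11),

$$h(z_j^E)\le Ch(x_j)+CR\,h(\tau(L_j)).\tag{14}$$

Fixing a sufficiently large $R$ in (13) and (14) gives (12).

*Step 2: A lower bound for the degree.* Write $x=x_j$, $L=L_j$ and $D=[F(x):\mathbb Q]$. The orthogonal projection of $\mathbb Z^N$ onto the real points of $L$ is a lattice of covolume $1/|L|$. By Minkowski's second theorem, there are $a_1,\dots,a_s\in\mathbb Z^N$ whose projections are independent and have lengths with product at most $C/|L|$.

Since $L$ is the smallest rational subspace containing $\log x$, an integer vector $a$ satisfies $x^a=1$ only if $a\perp L$. Hence the $x^{a_i}$ are multiplicatively independent. By (11), $\prod h(x^{a_i})\le Ch(x)^s/|L|$. The Amoroso–David bound with $\varepsilon=1/N$, together with (12), gives

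$$|L|\le CD^{1+1/N}(1+\log|L|)^s.\tag{15}$$

*Step 3: An upper bound for the degree.* The lattice $L^\perp\cap\mathbb Z^N$ has rank $N-s$ and covolume $|L|$. Choose independent vectors $e_i$ realizing its first $N-s-1$ successive minima. Then $\prod|e_i|\le C|L|^{1-1/N}$.

The $e_i$ annihilate a rational subspace of dimension $s+1$ containing $L$. By (iii), $x$ is an isolated point of

$$\{x'\in\mathcal X_L:\ (x')^{e_i}=1\ \text{for all }i\}.$$

This set is defined over $F$, so all conjugates of $x$ over $F$ are isolated points of it too. The equations of $\mathcal X_L$ have bounded degree. Bézout's theorem therefore gives

$$D\le C|L|^{1-1/N}.\tag{16}$$

By (15) and (16), $|L|^{1/N^2}\le C(1+\log|L|)^s$. Hence $|L_j|$ is bounded, and only finitely many subspaces $L_j$ occur. For each of them, the set in Step 3 has finitely many isolated points. This contradicts the distinctness of the $q_j$. □

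We can now prove the "finiteness theorem".

**Theorem 6.** *Let $n\ge r+3$. There is an open set of real data, whose complement has measure zero, such that for all algebraic data in this set, $S$ contains only finitely many algebraic points. In particular, if the $H_k$ are also positive semidefinite, then only finitely many algebraic distributions solve Program* P *as $c$ ranges over all real vectors satisfying Slater's condition.*

**Proof.** First let $r=N-2$, and take algebraic data in the set $\mathcal U$ of Theorem 4. Suppose that $S$ contains distinct algebraic points $q_1,q_2,\dots$, and put $L_j=L(q_j)$. By Theorem 1, $q_j\in X_{L_j}$ and $\dim L_j\le N-2$.

Discard $p$ and the finitely many points described in Theorem 4(b). By compactness, we may assume that the $L_j$ have a common dimension $s\ge1$, that $L_j\to L_0$, and that $q_j\to q_0\in A$. We verify conditions (ii) and (iii) of Theorem 5 for the family $X_L\cap T$.

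Suppose that $q_j$ is not isolated along some $U\supset L_j$ of dimension $s+1$. Theorem 3 gives $M\in\mathcal M$ with

$$\dim_{q_j}(X_{L_j}\cap q_jT_M)>\mu-\dim(M\cap U)\ge\max\{0,\ \mu-\dim(M\cap L_j)-1\}.$$

Then $q_j$ satisfies (9), but such points were discarded. This proves (iii).

Suppose that (ii) fails for infinitely many $j$. By Theorem 3, after passing to a subsequence, one $M\in\mathcal M$ satisfies

$$\dim_{q_j}(X_{L_j}\cap Z_{t_j})>\mu-\dim(M\cap L_0),$$

where $t_j\in B_M$ represents $q_jT_M$. Since $B_M$ is compact, we may assume that $t_j\to t_0$. The set of triples $(q,t,L)$ with $q\in X_L\cap Z_t$ is closed, and the local dimension of its fibers over $(t,L)$ is upper semicontinuous. Therefore

$$\dim_{q_0}(X_{L_0}\cap Z_{t_0})>\mu-\dim(M\cap L_0),$$

contrary to (8). Thus (ii) holds for all large $j$, and Theorem 5 gives a contradiction.

If $r<N-2$, project $\mathcal U$ by forgetting the last $N-2-r$ constraints. The image is open, and its complement has measure zero by Fubini's theorem. Since $\mathcal U$ is open, algebraic data in the image extend to algebraic data in $\mathcal U$. Adding constraints only enlarges $S$, so the result follows. □

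## 5. Density theorem and the case of one ellipsoid

We now show that the bound $n\ge r+3$ cannot be lowered.

**Theorem 7.** *Let $n\le r+2$. There is a nonzero polynomial in the data with the following property. If the data are algebraic, the $H_k$ are positive semidefinite, and the polynomial does not vanish, then $S_+$ is infinite and its algebraic points are dense in it.*

**Proof.** The derivative of (3) with respect to $q$ is positive definite on the real points of $V$. Hence $q(\lambda)$ and $v(\lambda)=v(q(\lambda))$ are real analytic on the closed orthant. Put $\Pi=\operatorname{diag}(p)-pp^t$, which is an isomorphism $V^*\to V$. At $\lambda=0$ we have

$$\partial_kv=-f_k(p),\qquad\partial_kq=-\Pi f_k(p).$$

*Case 1: $r\ge N$.* Assume that $\det(f_1(p),\dots,f_N(p))\ne0$. Then $q(\cdot)$ has rank $N$ at $0$, and so on a dense open subset of the orthant. There it is an open map into $\Delta$, so rational points are dense in $S_+$.

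*Case 2: $r=N-1$.* Assume that

$$\det(H_1\Pi f_1(p),\,f_1(p),\dots,f_r(p))\ne0.\tag{17}$$

This polynomial is not identically zero, because the $f_k(p)$ can be prescribed independently of $H_1$. Consider

$$\phi(\lambda)=\det(v,\partial_1v,\dots,\partial_rv).$$

At $\lambda=(\varepsilon,0,\dots,0)$, equation (3) gives $v-\varepsilon\partial_1v=-\varepsilon^2H_1\Pi f_1(p)+O(\varepsilon^3)$. Thus $\phi\not\equiv0$ by (17).

On the dense open set where $\lambda>0$ and $\phi\ne0$, the direction $[v(\lambda)]\in\mathbb P^r(\mathbb R)$ is a local diffeomorphism. So for a dense set of such $\lambda$, we have $v(\lambda)=\rho a$ with $a$ an integer vector and $\rho\ne0$. Then $(q,\xi,\kappa)=(q(\lambda),e^\rho,\lambda/\rho)$ solves

$$\mathbf 1^tq=1,\qquad q/p=\xi^a\ \text{in }T,\qquad a+\sum_k\kappa_kf_k(q)=0.$$

This is a polynomial system with algebraic coefficients. A nearby real solution gives a nearby multiplier $\kappa\log\xi$ with the same direction $[a]$, so it is the same solution. An isolated real solution of such a system is algebraic. Hence algebraic points are dense in $S_+$.

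In both cases $q(\cdot)$ is nonconstant, so $S_+$ is infinite. □

For one ellipsoid, the hypothesis on the data can be made explicit.

**Theorem 8.** *Let $r=1$, let the data be algebraic, and let $H_1$ be positive definite. Let $u$ minimize $g_1$ over the real points of $A$, and assume that the ratios $u_i/p_i$ are pairwise distinct. If $n\ge4$, then $S$ has only finitely many algebraic points. If $n=3$, then $S_+$ is infinite and its algebraic points are dense in it.*

**Proof.** The linear map $f_1:\mathbb C^n\to V^*$ is surjective with kernel $\mathbb Cu$. For $\dim L=1$, the plane $f_1^{-1}(L)$ therefore defines a projective line $\ell_L$ through $u$, and $\ell_L$ determines $L$.

Let $q\in\Delta\cap\ell_L$. The coordinates restrict to nonzero linear forms on this plane. Group them into $m\ge2$ classes of proportional forms. Let $M\subset V^*$ be the space of vectors that are constant on each class, so that $\dim M=m-1$.

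The $m-1$ logarithms of ratios of class representatives are linearly independent modulo constants, as one sees from the poles of their derivatives. Hence $q$ fails to be isolated in $\ell_L$ along $U$ if and only if $M\subset U$. Moreover,

$$v(q)\notin M\quad\text{if }m<n.\tag{18}$$

Indeed, take $i\ne j$ in one class. If $v(q)\in M$, then $q_i/p_i=q_j/p_j$. This equality then holds on the whole line, including at $u$, which is excluded.

Let $n\ge4$, and let $q\ne p$ be an algebraic point of $S$. By Theorem 1, $L=L(q)$ equals $W(q)$, so $q\in\ell_L$.

*Case 1: $m=2$.* The plane $f_1^{-1}(L)$ is the direct sum of two lines, one supported on each class. Each is spanned by the corresponding part of $u$, unless that part is zero. In that event the class is a single index, since at most one $u_i$ vanishes. So the partition determines $L$, and only finitely many $L$ occur. For each of them, $L\ne M$ by (18), and hence $\ell_L\cap pT_L$ is finite.

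*Case 2: $m\ge3$.* Since $\dim M\ge2$, the point $q$ is isolated along every one-dimensional subspace. It is also isolated along every two-dimensional $U\supset L$. Otherwise $M=U\ni v(q)$ and $m=3<n$, contrary to (18). By compactness of $\mathbb P(V^*)$ and Theorem 5, only finitely many $q$ fall under this case.

Finally, let $n=3$. Since $p\ne u$, the curve $q(\lambda)$ is nonconstant and $v(\lambda)\ne0$ for $\lambda>0$. If $\phi\equiv0$, all the $v(\lambda)$ span one line $L$, and an arc of $\ell_L$ lies in $p\exp L$. Then $M=L$ and $m=2$, contrary to (18). So $\phi\not\equiv0$, and the argument of Theorem 7, Case 2, applies. □

## 6. Computational issues

We record some consequences and limitations of these results.

1. The procedure of [10] computes an $\varepsilon$-optimal solution from a perturbed dual. Whenever that dual has an optimal solution, the converted primal point lies in $S_+$. Under the assumptions of Theorem 6, one finite list therefore contains every algebraic output, for all $c$ and all perturbations.

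2. Outside this list, the optimum of Program P under Slater's condition has a transcendental coordinate. It cannot be obtained exactly from algebraic inputs by arithmetic operations and polynomial root finding. Nor can it be the unique solution of a linear, second-order cone or semidefinite program with algebraic coefficients.

3. As an example, maximize entropy over a Euclidean ball with center $u$ and positive radius. For $u=(1,2,3)/6$, algebraic maximizers are dense along the path traced as the radius varies. For $u=(1,2,3,4)/10$, the whole path contains only finitely many.

4. Some restriction on the data is necessary in Theorem 6. If all $H_k=0$ and $p$ and the $b_k$ are rational, then every $\lambda$ with algebraic $e^{\lambda_k}$ gives an algebraic $q(\lambda)$, provided the $b_k$ have first been scaled to integer vectors.

5. The finite list cannot in general be reduced to $\{p\}$. Start from rational data with positive definite $H_k$ and $f_1(p)\ne0$. Approximate $v(q(1,0,\dots,0))$ by $(\log\xi)a$, with $\xi$ rational and $a$ an integer vector. Let $q'\in\Delta$ be proportional to $p\xi^a$. Replace $b_1$ by $-H_1q'-\beta a+\gamma\mathbf 1$, with rational $\beta$ close to $\log\xi$ and a suitable rational $\gamma$. This changes the data arbitrarily little and puts the rational point $q'\ne p$ in $S_+$.

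## 7. Conclusion

For generic algebraic data and under Slater's condition, we have found the exact number of states at which algebraic solutions of the quadratically constrained minimum cross-entropy problem become exceptional. They are dense for $n\le r+2$ and finite in number for $n\ge r+3$. The proof does not bound the number of exceptions, and we have given an explicit condition for finiteness only in the case of one ellipsoid.
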